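# Exact convergence velocity of an evolutionary algorithm with self-adaptation and two offspring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Terkel obtained exponential convergence of a self-adaptive algorithm with three or more offspring. We show that three cannot be lowered to two, and we find what replaces the exponential law. Consider two offspring and $f(x)=-|x|$, with either their uniform mutations on the line or Gaussian mutations in $\mathbb R^d$. Then $-\ln|x_t|$, divided by the running maximum of an explicit centred random walk, tends almost surely to a constant $\gamma$. If $\gamma>0$, a small bias $\mu>0$ in the mutation of the log step size gives exponential convergence with velocity $\gamma\mu+o(\mu)$. A small negative bias gives premature convergence, with an exponential limit law for the scaled logarithm of the final error. For Gaussian mutations with learning parameter $\beta/\sqrt d$ we compute the limit of $\gamma$ as $d\to\infty$. It is positive for every $\beta>0$ and equals $\sqrt2-1$ for $\beta=1$. For unbiased uniform mutations, two offspring converge on every strictly unimodal function if the step size mutates weakly enough, and diverge on every such function if it mutates strongly enough.

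**Keywords**

Self-adaptation, Stochastic Lyapunov function, Lower bound, Reflected random walk.

## 1 Self-adaptation with two offspring

In a self-adaptive evolutionary algorithm the step size is inherited and mutated together with the search point. Semenov and Terkel (2003) analysed such an algorithm on $f(x)=-|x|$, with one parent and $M\ge3$ offspring. They derived exponential convergence from martingale inequalities that were checked by simulation. This paper treats the remaining case $M=2$, without simulation.

The parent at time $t$ is a pair $(x_t,\sigma_t)\in\mathbb R^d\times(0,\infty)$. The initial pair is deterministic.

REPLICATION. The parent has two offspring,
$$\sigma_{t,m}=\sigma_t\exp(\vartheta_{t,m}),\qquad x_{t,m}=x_t+\sigma_{t,m}\xi_{t,m},\qquad m=1,2,$$
where all the variables $\vartheta_{t,m},\xi_{t,m}$ are independent.

SELECTION. The offspring with the larger value of $f$ becomes $(x_{t+1},\sigma_{t+1})$.

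We consider two models.

* In the *uniform model*, $d=1$, $\xi$ is uniform on $[-1,1]$, and $\vartheta$ is uniform on $[\mu-a,\mu+a]$. Section 4 of Semenov and Terkel (2003) has $\mu=0$ and $a=2$.
* In the *Gaussian model*, $\xi\sim\mathcal N(0,I_d)$ and $\vartheta\sim\mathcal N(\mu,\tau^2)$ with $\tau>0$. For $\mu=0$ this is the usual $(1,2)$-$\sigma$SA-ES.

We call $\mu$ the *bias* and write $v$ for the variance of $\vartheta$.

Hansen (2006) showed that, with two offspring and no bias, $\ln\sigma_t$ has no drift on a linear function. Chotard et al. (2012) found the same for a related rule. The Markov chain approach to exponential convergence (Auger, 2005; Touré et al., 2023) assumes that the step size grows on linear functions, and so does Gissler's (2026) proof that the rate is positive. The present case lies on the boundary of that assumption. Beyer (1995) derived approximate one-step equations for self-adaptation in high dimension, and Appendix 1 proves their two-offspring form.

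We show that on $f(x)=-|x|$ one constant $\gamma$ describes the algorithm on this boundary and on both sides of it (Theorem 4.1). Theorem 4.2 evaluates $\gamma$ in high dimension. For example, with $\mu=0$ and the customary $\tau=1/\sqrt d$,
$$-\sqrt{d/t}\,\ln|x_t|\ \Rightarrow\ \gamma_d\,|\mathcal N(0,1)|\quad(t\to\infty),\qquad \gamma_d\to\sqrt2-1\quad(d\to\infty),$$
where $\Rightarrow$ denotes convergence in distribution. Theorem 4.3 concerns the unbiased uniform model on arbitrary strictly unimodal functions. It excludes exponential convergence for every $a$, and decides convergence for small and for large $a$.

## 2 Convergence Theory for Reflected Processes

When $\sigma_t$ is much smaller than $|x_t|$, the search point hardly moves and $\ln\sigma_t$ is close to a random walk. Progress is possible only when this walk brings the step size back to the scale of $|x_t|$. We formalize this by an approximate version of the reflection argument of Skorokhod (1961).

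Let $(\mathcal A_t)$ be a filtration, with conditional expectations $E_t$ and conditional probabilities $P_t$. Write $\Delta X_t=X_{t+1}-X_t$. Let $W_t$, $R_t\ge0$ and $\zeta_t$ be adapted, with $W_0,R_0$ deterministic. Assume that the $\zeta_t$ are identically distributed with mean $\mu$ and variance $v\in(0,\infty)$, and that $\zeta_{t+1}$ is independent of $\mathcal A_t$. Put
$$Z_t=\sum_{s=1}^t\zeta_s,\quad S_t=\max_{0\le s\le t}Z_s,\quad D_t=R_t+Z_t,\quad u_t=e^{-R_t},\quad U_t=\sum_{s<t}u_s .$$
The positive constants $c,C$ may change from line to line.

DEFINITION 2.1. *An adapted process $X$ is* slow *if $E_t(|\Delta X_t|+|\Delta X_t|^2)\le Cu_t$. The triple $(W,R,Z)$ satisfies the* reflection condition *if there are $p,\delta,r>0$ such that*

1. *$W$ and $D$ are slow, and $E_tu_{t+1}\le Cu_t$;*
2. *$P_t(\Delta R_t\ge\delta)\ge p$ always, and $P_t(\Delta R_t\le-\delta)\ge p$ on $\{R_t>r\}$.*

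We may increase $r$, so we assume $R_0\le r$. A *visit* is a time $t$ with $R_t\le r$. Let $0=T_0<T_1<\dots$ be the visits, with $T_k=\infty$ once they are exhausted. Let $L_t$ be the number of visits before time $t$.

PROPOSITION 2.1. *Assume the reflection condition and $|\mu|\le p\delta^2/24$, and let $X$ be slow. On $\{T_k<\infty\}$ the sums*
$$Y_k=\sum_{T_k\le s<T_{k+1}}u_s\qquad\text{and}\qquad\sum_{T_k\le s<T_{k+1}}|\Delta X_s|$$
*have second moments, given $\mathcal A_{T_k}$, that are bounded uniformly in $k$ and $\mu$. If $\mu\ge0$, all $T_k$ are finite almost surely (a.s.).*

PROOF: Put $\kappa=4\mu^-/(p\delta^2)\le1/6$, where $\mu^-=\max(-\mu,0)$, and
$$\chi(R)=\int_0^R\exp(\lambda e^{-y/2}-\kappa y)\,dy .$$
This function is concave, and $0\le\chi(R)\le e^\lambda R$. After a jump $\Delta R\le-\delta$ it lies below its tangent at $R$ by at least
$$\frac\delta2\left(\chi'(R-\delta/2)-\chi'(R)\right)\ge\chi'(R)\left(\frac{\lambda\delta^2}8e^{-R/2}+\frac{\kappa\delta^2}4\right).$$
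Also $E_t\Delta R_t\le Cu_t+\mu^-$. For large $\lambda$ it follows that, on $\{R_t>r\}$,
$$E_t\Delta\chi(R_t)\le\chi'(R_t)\left(Cu_t-\frac{p\lambda\delta^2}{8}\sqrt{u_t}\right)\le-u_t^{2/3}.$$
If $n$ is a stopping time and $T$ is the first visit at or after $n$, optional stopping gives
$$E_n\sum_{n\le s<T}u_s^{2/3}\le e^\lambda R_n\qquad\text{on }\{n<\infty\}.\tag{2.1}$$

Let $Y_k'=Y_k-u_{T_k}$. Expand its square, apply (2.1) twice, and use $Re^{-R}\le3e^{-2R/3}$:
$$E_{T_k}Y_k'^2\le2e^\lambda E_{T_k}\sum_{T_k<s<T_{k+1}}u_sR_s\le6e^{2\lambda}E_{T_k}R_{T_k+1}\le C .$$
This bounds $E_{T_k}Y_k^2$. The sum of the $|\Delta X_s|$ equals its compensator, which is at most $CY_k$, plus a martingale term with variance at most $CE_{T_k}Y_k$. This gives the second bound.

If $\mu\ge0$, then $\chi'\ge1$. On the event that the next visit never occurs, the nonnegative supermartingale $\chi(R_t)$ converges, and hence $R_t$ converges. This event is null, because $\Delta R_t\ge\delta$ infinitely often by the conditional Borel–Cantelli lemma. □

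For $\mu\ge0$, the Borel–Cantelli lemma and the martingale strong law (Williams, 1991, Chapter 12) now give, a.s.,
$$Y_k=o(k),\qquad e^{-r}L_t\le U_t\le CL_t\ \text{ for large }t,\tag{2.2}$$
and, for every slow $X$,
$$X_t=\sum_{s<t}E_s\Delta X_s+o(U_t).\tag{2.3}$$

THEOREM 2.1. *Assume the reflection condition and $\mu=0$. Then a.s. $D_t/S_t\to1$, and for all large $t$*
$$cS_t\le U_t\le CS_t,\qquad |W_t|\le CS_t .$$
*Suppose also that $V$ is slow and $V-W$ is bounded. If $E_t\Delta V_t\le-cu_t$ for all $t$, then a.s. $W_t\le-c'S_t$ for large $t$. If $E_t\Delta V_t\ge cu_t$ for all $t$, then a.s. $W_t\ge c'S_t$ for large $t$. Here $c'>0$, and none of the constants depends on $r$.*

PROOF: Let $\psi(R)=\int_0^R\exp(-\lambda e^{-y})\,dy$ and $X_t=\psi(R_t)+Z_t$. The function $R-\psi(R)$ is within $\lambda e^{-R}$ of its limit at infinity. Hence $X-D$ is bounded and $X$ is slow. By convexity of $\psi$, for large $\lambda$,
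$$E_t\Delta X_t\ge\psi'(R_t)\left(-C+\frac{p\delta\lambda}2(1-e^{-\delta/2})\right)u_t\ge e^{-\lambda}u_t .$$
Thus $A_t=\sum_{s<t}E_s\Delta X_s$ has increments between $e^{-\lambda}u_t$ and $Cu_t$. By (2.3), $D_t=A_t+o(U_t)$.

Since $Z_s\le D_s$ and $A$ increases, $S_t\le A_t+o(U_t)$. Conversely, let $T_k$ be the last visit up to time $t$. By (2.2),
$$S_t\ge Z_{T_k}\ge D_{T_k}-r\ge A_t-CY_k-o(U_t)=A_t-o(U_t).$$
So $S_t=A_t+o(U_t)$, which proves the claims about $D$ and $U$. The other claims follow from (2.3) applied to $W$ and $V$. □

## 3 Exact Velocity of Reflected Processes

Under a Markov assumption the bounds of Theorem 2.1 become a limit. We also show that this limit is stable under a small bias.

DEFINITION 3.1. *A family of triples $(W,R,Z)$, indexed by small $|\mu|$ and by $\omega_0\in\mathbb R^d$, is* regular *if the reflection condition holds with common constants and the following are true.*

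1. *$R_t=\ln(1+|\omega_t|)$, where $(\omega_{t+1},\Delta W_t,\zeta_{t+1})$ is a fixed Borel function of $\mu$, $\omega_t$ and a fresh random input. The laws of this input and of $\zeta_t-\mu$ do not depend on $t$ or $\mu$.*
2. *For each $\mu$, every closed ball is a small set of the Markov chain $(\omega_t)$. That is, for some $n$, the $n$-step transition laws from its points all dominate one nonzero measure.*
3. *If $(\mu,\omega_0)\to(0,\omega)$ along a sequence and the inputs are kept the same, each of $\omega_t,\Delta W_t,\zeta_t$ converges a.s. to its value at $(0,\omega)$. For $t\ge1$ the law of $R_t$ has no atoms.*

We use the following facts (Meyn and Tweedie, 2009, Chapters 9 and 10 and Theorem 17.3.2). A chain that reaches a small set a.s. from every state is Harris recurrent. It has a $\sigma$-finite invariant measure $\Pi$, which is finite on small sets. If $h_1,h_2$ are $\Pi$-integrable and $\Pi(h_2)\ne0$, then from every initial state
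$$\frac{\sum_{s<t}h_1(\omega_s)}{\sum_{s<t}h_2(\omega_s)}\to\frac{\Pi(h_1)}{\Pi(h_2)}\quad\text{a.s.}\tag{3.1}$$

PROPOSITION 3.1. *For a regular family and $\mu\ge0$, we have $\Pi(u)<\infty$. There are constants $w(\mu)$ and $g(\mu)>0$ such that, a.s.,*
$$W_t/L_t\to-w(\mu),\qquad D_t/L_t\to g(\mu).$$
*If $\mu>0$, then $W_t/t\to-\mu w(\mu)/g(\mu)$ a.s. If $\mu=0$, then $W_t/S_t\to-\gamma$ a.s., where*
$$\gamma=\frac{w(0)}{g(0)}=-\frac{\Pi(E_\omega\Delta W)}{\Pi(E_\omega\Delta R)}.\tag{3.2}$$

PROOF: By the proof of Proposition 2.1, the ball $\mathcal K=\{R\le r\}$ is reached a.s. from every state. So the chain is Harris recurrent, and $0<\Pi(\mathcal K)<\infty$. Apply (3.1) with $h_2=1_{\mathcal K}$ and $h_1=u1_{\{R\le n\}}$. Using (2.2) and letting $n\to\infty$ gives $\Pi(u)<\infty$.

The drifts of $W$ and $D$ are therefore integrable, and the two limits follow from (2.3) and (3.1). For $\mu=0$, Theorem 2.1 gives $g(0)>0$ and (3.2). For $\mu>0$ we have $D_{T_k}=Z_{T_k}+O(1)\sim\mu T_k$. Hence $T_k/k\to g(\mu)/\mu\ge1$, and $L_t/t\to\mu/g(\mu)$. □

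Write $w=w(0)$ and $g=g(0)$. For either sign of $\mu$ define
$$H_t=(W_t+wL_t,\ D_t-gL_t).$$
If there are finitely many visits, then $U_\infty<\infty$ and $H_\infty$ exists, by Proposition 2.1.

PROPOSITION 3.2. *For a regular family and $\varepsilon>0$, there are $\mu_\varepsilon,C_\varepsilon>0$ such that, for $|\mu|\le\mu_\varepsilon$, $\omega_0\in\mathcal K$ and all $k$,*
$$E\sup_{t\le T_k}|H_t-H_0|\le2\varepsilon\,EL_{T_k}+C_\varepsilon .$$

PROOF: Let $\Xi_j$ be the total variation of $H$ between $T_j$ and $T_{j+1}$. Its conditional second moment is at most $C$ on $\{T_j<\infty\}$.

Fix $\omega\in\mathcal K$. For $\mu=0$, the sequence $(H_{T_n}-H_0)/n$ tends to zero a.s. and is bounded in $L^2$. Since $L_{T_n}=n$, some $n=n(\omega)$ satisfies
$$E|H_{T_n}-H_0|<\varepsilon\,EL_{T_n}.\tag{3.3}$$
Along any sequence $(\mu,\omega_0)\to(0,\omega)$ with $\omega_0\in\mathcal K$, condition 3 implies that $T_1,\dots,T_n$ are a.s. eventually equal to their values at $(0,\omega)$. Both sides of (3.3) then converge, by the $L^2$ bound. So (3.3) holds in a neighbourhood of $(0,\omega)$. By compactness, it holds for all $|\mu|\le\mu_\varepsilon$ and $\omega_0\in\mathcal K$, with a Borel choice $n(\omega_0)\le\bar n$.

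Cut the trajectory into blocks: a block that starts at a visit in state $\omega$ ends $n(\omega)$ visits later, or at infinity. The blocks that start before $T_k$ contain at most $L_{T_k}+\bar n$ visits. By the strong Markov property and (3.3), the norms of the increments of $H$ over these blocks have expected sum at most $\varepsilon(EL_{T_k}+\bar n)$.

An unfinished block contributes at most $\bar n\max_{j<L_{T_k}}\Xi_j$. Bounding the maximum by the square root of the sum of squares, its expectation is at most $C\bar n(EL_{T_k})^{1/2}\le\varepsilon EL_{T_k}+C_\varepsilon$. □

We also need two results of Kingman (1962a; b) on a fixed centred step law of variance $v$, shifted by $\mu<0$:
$$ES_\infty\le\frac v{2|\mu|},\qquad\frac{2|\mu|}vS_\infty\Rightarrow\mathcal E\quad(\mu\uparrow0).\tag{3.4}$$
Here $\mathcal E$ is exponential with mean 1.

THEOREM 3.1. *Consider a regular family with a fixed initial state.*

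1. *As $\mu\downarrow0$, the a.s. limit of $-W_t/t$ is $\gamma\mu+o(\mu)$.*
2. *For $\mu<0$ close enough to zero, $U_\infty<\infty$ and $W_t\to W_\infty\in\mathbb R$ a.s. As $\mu\uparrow0$, we have $-|\mu|W_\infty\Rightarrow\gamma v\mathcal E/2$.*

PROOF: 1). Divide the inequality of Proposition 3.2 by $k$ and apply Fatou's lemma. The vector $(w(\mu),g(\mu))$ is within $2\varepsilon$ of $(w,g)$ for $0<\mu\le\mu_\varepsilon$. Now use Proposition 3.1.

2). At a visit $T_j$ we have $Z_{T_j}\ge gj-|H_{T_j}|-r$. Hence
$$g(L_{T_k}-1)\le S_\infty+r+\sup_{t\le T_k}|H_t|.\tag{3.5}$$
Take expectations, use (3.4) and Proposition 3.2 with $\varepsilon=g/4$, and let $k\to\infty$. This gives $EL_\infty\le C/|\mu|$. So there are finitely many visits, and $U_\infty$ and $W_\infty$ are finite.

Let $H^*=\sup_t|H_t|$. Proposition 3.2, now with arbitrary $\varepsilon$, gives $|\mu|EH^*\to0$. For all $t$ we have $Z_t\le D_t\le gL_\infty+H^*$. With (3.5) this yields $|S_\infty-gL_\infty|\le H^*+r+g$. Since $|W_\infty+wL_\infty|\le H^*$,
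$$|\mu|\,E|W_\infty+\gamma S_\infty|\to0 .$$
The claim follows from (3.4). □

## 4 Convergence of the Algorithm with Two Offspring

For the algorithm of Section 1, put
$$\omega_t=x_t/\sigma_t,\qquad z_t=|\omega_t|,\qquad R_t=\ln(1+z_t),\qquad W_t=\ln(|x_t|+\sigma_t).$$
In one-step calculations we omit $t$ and write $s_m=e^{\vartheta_m}$ and $\eta_m=s_m\xi_m$. The subscript $+$ marks the selected offspring, so $\omega_+=\omega/s_++\xi_+$.

To define the walk, draw an independent fair sign $\epsilon=\pm1$ in each generation and set
$$\zeta=\vartheta_1\ \text{ if }\ \omega\cdot(\eta_1-\eta_2)+\epsilon<0,\qquad\zeta=\vartheta_2\ \text{ otherwise}.$$
Reversing the signs of $\xi_1,\xi_2,\epsilon$ reverses this choice. So the chosen index is a fair coin independent of the past and of $(\vartheta_1,\vartheta_2)$. The $\zeta_t$ are therefore independent copies of $\vartheta$.

A function on $\mathbb R$ is called *strictly unimodal* if it increases strictly on $(-\infty,0]$ and decreases strictly on $[0,\infty)$. Continuity is not required.

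PROPOSITION 4.1. *Let $|\mu|$ be small enough. In the uniform model the reflection condition holds for every strictly unimodal $f$, with constants depending only on $a$. For $f(x)=-|x|$, both models give regular families. In all these cases $\ln|x_t|=W_t+O(\ln t)$ a.s.*

PROOF: 1). Let $N=|x|+\sigma$ and $Q=\sum_m(|\eta_m|+|s_m-1|)$. Then $|N_+-N|\le\sigma Q$ and $N_+\ge\sigma s_+$, so $N/N_+\le1+Q/s_+$. As $u=\sigma/N$,
$$|\Delta W|\le uQ(1+Q/s_+),\qquad u_+\le u(s_++Q).$$
The variables $Q$ and $s_m^{\pm1}$ have all moments. Thus $W$ is slow and $Eu_+\le Cu$.

2). We have $\Delta D=\Delta W+\zeta-\vartheta_+$. It suffices to prove $E|\zeta-\vartheta_+|^j\le C/z$ for $j=1,2$ and large $z$. Condition on $\vartheta_1,\vartheta_2$, and let $y_m$ be the component of $\eta_m$ along $\omega$. The density of $y_1-y_2$ is at most $C/s_1$.

In the uniform model with large $z$, both offspring lie on the same side of the optimum. So $\zeta\ne\vartheta_+$ requires $z|y_1-y_2|\le1$, which has probability at most $C/z$.

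In the Gaussian model, selection is decided by the sign of
$$2z(y_1-y_2)+(y_1-y_2)(y_1+y_2)+Q',$$
where $Q'$ is the difference of the squared norms of the components orthogonal to $\omega$. It is independent of $y_1,y_2$. Here $\zeta\ne\vartheta_+$ requires $|y_1+y_2|>z$ or $z|y_1-y_2|\le1+|Q'|$. The conditional probability is at most
$$\frac Cz\left(s_1+s_2+\frac{1+s_1^2+s_2^2}{s_1}\right).$$
Multiply by $|\vartheta_1-\vartheta_2|^j$ and integrate. This shows that $D$ is slow.

3). Choose $\delta_0>0$ so that each of the events $\vartheta\le-\delta_0$, $-\delta_0\le\vartheta\le0$ and $\vartheta\ge\delta_0$ has probability bounded below for small $|\mu|$. Write $\omega=z\mathbf n$ with $|\mathbf n|=1$. If both offspring have $\vartheta\le-\delta_0$ and $\mathbf n\cdot\xi\ge1/2$, then $z_+\ge e^{\delta_0}z+1/2$. If both have $\vartheta\ge\delta_0$ and $|\xi|\le\varepsilon$, then $z_+\le e^{-\delta_0}z+\varepsilon$. These two events give condition 2 of Definition 2.1.

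4). Let $f(x)=-|x|$. Repeating the second event, with small $\varepsilon$, leads from any fixed ball to $z\le e^{-\delta_0}/4$ in a fixed number of steps. In the next step require
$$-\delta_0\le\vartheta_1\le0,\quad|\omega/s_1+\xi_1|\le1/4,\quad\vartheta_2\ge0,\quad|\xi_2|>1/2 .$$
Then the first offspring wins. So the law of $\omega_+$ dominates a fixed multiple of Lebesgue measure on $\{|\omega|\le1/4\}$, and balls are small sets. Ties in the selection and in the definition of $\zeta$ have probability zero, which gives the continuity in Definition 3.1.

5). For any $f$, the vector $\omega_+$ is one of the two vectors $\omega/s_m+\xi_m$, so it has a bounded density. Hence $R_+$ has no atoms. By the Borel–Cantelli lemma, $z_t\ge t^{-2}$ eventually. Thus $W_t-\ln|x_t|=\ln(1+1/z_t)=O(\ln t)$. □

For a centred walk with a finite third moment, $S_t/\sqrt{vt}\Rightarrow|\mathcal N(0,1)|$ (Erdős and Kac, 1946). Moreover, by Hirsch (1965) and the law of the iterated logarithm, a.s.
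$$S_t\ge\sqrt t/\ln^2t\ \text{ eventually},\qquad\limsup_t\frac{S_t}{\sqrt{2vt\ln\ln t}}=1 .\tag{4.1}$$
In particular, $\ln|x_t|=W_t+o(S_t)$ when $\mu=0$.

THEOREM 4.1. *Let $f(x)=-|x|$, in either model. There is a real number $\gamma$, depending only on $a$ or on $(d,\tau)$, such that for each initial state the following hold.*

1. *If $\mu=0$, then $-\ln|x_t|/S_t\to\gamma$ a.s.*
2. *For small $\mu>0$, $-t^{-1}\ln|x_t|$ tends a.s. to a constant $\alpha(\mu)$, and $\alpha(\mu)=\gamma\mu+o(\mu)$ as $\mu\downarrow0$.*
3. *For $\mu<0$ close enough to zero, $x_t$ tends a.s. to a point $x_\infty\ne0$. As $\mu\uparrow0$,*
$$-|\mu|\ln|x_\infty|\Rightarrow\gamma v\mathcal E/2 .$$

PROOF: Parts 1 and 2 follow from Propositions 3.1 and 4.1 and Theorem 3.1. In part 3, $W_t$ converges and $U_\infty<\infty$, so $\sigma_t=u_te^{W_t}$ is summable. Since $E_t|\Delta x_t|\le C\sigma_t$, the series $\sum|\Delta x_t|$ converges a.s. The limit satisfies $\ln|x_\infty|=W_\infty$, and Theorem 3.1 applies. □

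COROLLARY 4.1. *In Theorem 4.1 with $\mu=0$,*
$$-\ln|x_t|/\sqrt{vt}\Rightarrow\gamma|\mathcal N(0,1)| .$$
*If $\gamma>0$, then $(x_t,\sigma_t)\to(0,0)$ a.s., and the first time $t_\varepsilon\ge1$ at which $|x_t|\le\varepsilon$ satisfies*
$$\gamma^2v\,t_\varepsilon/\ln^2\varepsilon\Rightarrow\mathcal N(0,1)^{-2}\qquad(\varepsilon\to0).$$

PROOF: Use the Erdős–Kac limit. For $\gamma>0$, note also that $W_t\to-\infty$ and $\min_{1\le s\le t}\ln|x_s|\sim-\gamma S_t$ a.s. □

It remains to find the value, or at least the sign, of $\gamma$.

THEOREM 4.2. *In the Gaussian model let $\tau=\beta/\sqrt d$, with $\beta>0$ fixed. The constant $\gamma=\gamma_d$ of Theorem 4.1 satisfies*
$$\lim_{d\to\infty}\gamma_d=2\sqrt2\,\beta\,e^{b^2/2}\Phi(b)-1>0,\qquad b=\frac{2(1-\beta^2)}{\beta\sqrt\pi},$$
*where $\Phi$ is the standard normal distribution function. For $\beta=1$ the limit is $\sqrt2-1$.*

PROOF: Appendix 1 shows that $1+\gamma_d$ tends to
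$$I=\frac2{\sqrt\pi}\int_0^\infty\varphi(\rho)\,d\rho,\qquad\varphi(\rho)=\exp\left(\frac{b\rho}\beta-\frac{\rho^2}{2\beta^2}\right).\tag{4.2}$$
Let $I_k=\int_0^\infty y^ke^{by-y^2/2}dy$. Then $I=2\beta I_0/\sqrt\pi$ and $I_0=\sqrt{2\pi}\,e^{b^2/2}\Phi(b)$, which gives the formula.

Integration by parts gives $I_1=1+bI_0$ and $I_2=I_0+bI_1$. The Cauchy–Schwarz inequality $I_1^2<I_0I_2$ thus becomes $1+bI_0<I_0^2$, the inequality of Birnbaum (1942). In terms of $I$ it reads
$$I+\beta^2(1-I)<\frac\pi4I^2 .$$
Since $\pi<4$, this is false for $0<I\le1$. Hence $I>1$. □

THEOREM 4.3. *Consider the uniform model with $\mu=0$. There are absolute constants $0<a_0<a_1$, and constants $c,C>0$ depending only on $a$, such that for every strictly unimodal $f$ and every initial state, a.s. for all large $t$:*

1. *$e^{-CS_t}\le|x_t|\le e^{CS_t}$, whatever the value of $a>0$;*
2. *$|x_t|\le e^{-cS_t}$ if $a\le a_0$;*
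3. *$|x_t|\ge e^{cS_t}$ if $a\ge a_1$.*

*In particular, $\gamma>0$ for $a\le a_0$, and $\gamma<0$ for $a\ge a_1$.*

PROOF: Apply Theorem 2.1, Proposition 4.1 and (4.1). The Lyapunov functions for parts 2 and 3 are constructed in Appendices 2 and 3. □

## 5 Concluding Remarks

1. By Theorem 4.3 and (4.1), the algorithm of Semenov and Terkel with two offspring satisfies $|x_t|\ge\exp(-C\sqrt{t\ln\ln t})$ eventually, a.s., on every strictly unimodal function. Their exponential velocity therefore requires $M\ge3$.

2. The constant $\gamma$ can be read as the decrease of $\ln|x|$ obtained for each unit by which the mutations push $\ln\sigma$ upwards. Without bias, the total push by time $t$ is the maximum of a centred walk. With a positive bias it is about $\mu t$, and with a negative bias it is finite. This accounts for the three parts of Theorem 4.1.

3. The lower bound and Theorem 4.1 cover the value $a=2$ used by Semenov and Terkel. We have not determined the sign of $\gamma$ for that value, so convergence there remains open.

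## Appendix 1

We prove $1+\gamma_d\to I$, with $I$ as in (4.2). Here $\mu=0$, all limits are as $d\to\infty$, and constants are independent of $d$ unless marked otherwise. Put
$$\rho=d/z,\qquad\ell=\ln(|x_+|/|x|),\qquad A(\rho)=-d\,E\vartheta_+,\qquad B(\rho)=d\,E\ell .$$
For $0<j\le d-2$ the function $|y|^{-j}$ is superharmonic. Hence, for a unit vector $\mathbf n$ and any real $\lambda$,
$$E|\mathbf n+\lambda\xi|^{-j}\le1.\tag{A.1}$$

1). We show that
$$0<A\le C\min(\rho,\sqrt d),\qquad A=\rho\left(\beta^2/\sqrt\pi+o(1)\right),\qquad dE\vartheta_+^2\to\beta^2,\tag{A.2}$$
where the last two statements are uniform for bounded $\rho$.

Condition on $\vartheta_1,\vartheta_2$. Put $s^2=s_1^2+s_2^2$ and $\kappa=\tanh(\vartheta_1-\vartheta_2)$. Gaussian regression gives
$$\eta_1-\eta_2=s\xi,\qquad\eta_1+\eta_2=\kappa s\xi+\eta',$$
where $\xi$ is standard normal and $\eta'$ is an independent centred isotropic Gaussian vector with coordinate variance at most $s^2$. Therefore
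$$|\omega+\eta_1|^2-|\omega+\eta_2|^2=s\,\xi\cdot(2\omega+\eta')+\kappa s^2|\xi|^2 .$$
Let $F_d$ be the distribution function of $\sqrt d\,|\mathbf n\cdot\xi|/|\xi|$. The direction of $\xi$ is independent of $|\xi|$ and $\eta'$. Given these, the offspring with the smaller $\vartheta$ wins with probability $(1+F_d(Y))/2$, where
$$Y=\frac\rho2\,|\kappa|\,s\,\frac{|\xi|}{\sqrt d}\,\frac{2z}{|2\omega+\eta'|}.$$
Consequently
$$A=\frac d2\,E\big(|\vartheta_1-\vartheta_2|\,F_d(Y)\big).$$

The density of $F_d$ is proportional to $(1-y^2/d)^{(d-3)/2}$ on $[0,\sqrt d]$. So $F_d(y)\le\min(Cy,1)$, and $F_d(y)/y\to\sqrt{2/\pi}$ as $d\to\infty$ and $y\to0$. Using $|\kappa|\le|\vartheta_1-\vartheta_2|$, (A.1) and Hölder's inequality, we get the upper bound on $A$. We also find that the integrand in $A/\rho$ is bounded in $L^2$.

Write $\vartheta_m=\tau N_m$ with fixed standard normal $N_m$. Along any bounded sequence of values of $\rho$, the last two factors of $Y$ tend to 1 in probability, and $s\to\sqrt2$. Hence
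$$\frac A\rho\to\frac{\beta^2}2\,E(N_1-N_2)^2\,\frac{\sqrt2}2\sqrt{\frac2\pi}=\frac{\beta^2}{\sqrt\pi}.$$
Finally, $|E\vartheta_+^2-\tau^2|\le E(|\vartheta_1^2-\vartheta_2^2|F_d(Y))=o(1/d)$.

2). We show that
$$B=\rho\left(\rho/2-1/\sqrt\pi+o(1)\right),\qquad B\ge c_0\min(\rho^2,d)-2,\tag{A.3}$$
where the first statement is uniform for bounded $\rho$, and the second holds for all $\rho$ with an absolute $c_0>0$.

Let $\omega=z\mathbf n$ and $g_m=\mathbf n\cdot\xi_m$. Then
$$e^{2\ell}=1+\frac{2\rho J}d,\qquad J=\min_m\left(s_mg_m+\frac{\rho s_m^2|\xi_m|^2}{2d}\right).$$
From $|\ln y-y+1|\le(y-1)^2/y$ we get $|\ell-\rho J/d|\le2(\rho J/d)^2e^{-2\ell}$. For bounded $\rho$ this is $O(\rho^2/d^2)$ in every fixed $L^j$, by (A.1). Also $EJ=E\min(g_1,g_2)+\rho/2+o(1)$, and $E\min(g_1,g_2)=-1/\sqrt\pi$. This proves the first statement, and shows that $\ell=O(1/d)$ in $L^j$.

For all $\lambda$, we have $|\mathbf n+\lambda\xi_m|^2\ge1-g_m^2/|\xi_m|^2$. The negative part of $\ell$ is thus at most $\frac12\sum_mg_m^2/(|\xi_m|^2-g_m^2)$, whose mean is $1/(d-3)$. With probability bounded below, both offspring have $\vartheta_m\ge0$, $g_m\ge0$ and $|\xi_m|^2\ge d/2$. On that event $\ell\ge\frac12\ln(1+\rho^2/(2d))$. This proves the second statement for $d\ge6$.

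3). Let $q$ be a fixed smooth function on $[0,\infty)$ with support in $[0,K']$, and let $h(\rho)=-\int_\rho^\infty q(y)\,dy/y$. We show that, uniformly in $\rho>0$,
$$dE\big(h(\rho_+)-h(\rho)\big)=\frac{\beta^2\rho}2\,\frac{(q\varphi)'(\rho)}{\varphi(\rho)}+o(1)\min(\rho,1).\tag{A.4}$$

For $\rho\le2K'$, expand in $\Lambda=\ln(\rho_+/\rho)=\vartheta_+-\ell$. The first three derivatives of $h$ with respect to $\ln\rho$ are $q$, $\rho q'$ and $O(\rho)$. The expected remainder is at most $C\rho E(|\Lambda|^3(1+e^\Lambda))=O(\rho d^{-3/2})$. By (A.2) and (A.3),
$$dE\Lambda=\rho\left(\frac{1-\beta^2}{\sqrt\pi}-\frac\rho2+o(1)\right)=\rho\left(\frac{\beta^2\varphi'}{2\varphi}+o(1)\right),\qquad dE\Lambda^2\to\beta^2 .$$
This gives (A.4) in that range.

For $\rho>2K'$, we have $h(\rho)=0$ and $K'/\rho_+\le1/(2s_+)+K'|\xi_+|/d$. Thus
$$|h(\rho_+)|\le C(K'/\rho_+-1)^+\le C\sum_m\big(|1/s_m-1|+|\xi_m|/d\big)^4 ,$$
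which has mean $O(d^{-2})$. This completes (A.4).

4). Normalize $\Pi$ by $\Pi(A)=1$, which is possible because $0<A\le C_du$. Let $G=d\,\Pi(E_\omega\Delta R)>0$. Since $W=R+\ln\sigma$, formula (3.2) gives
$$1+\gamma_d=1/G .$$

By invariance, the drift of a $\Pi$-integrable function has integral zero. The function $W-\ln|x|=\ln(1+1/z)$ is integrable. Indeed, $E|y+\xi|^{-1}\le C_d/(1+|y|)$ gives $E\ln(1+1/z_+)\le C_du$, and we can use invariance and $\Pi(u)<\infty$. Hence $\Pi(B)=G-1$.

Fix $K_0\ge1$ with $c_0K_0^2\ge4$. For large $d$, (A.2) and (A.3) now give
$$\Pi(\rho;\rho\le K_0)\le C,\qquad\Pi\big(\min(\rho^2,d);\rho>K_0\big)\le C(1+G).\tag{A.5}$$

Fix $K\ge K_0$ and a smooth $\nu$ with $1_{[0,K]}\le\nu\le1_{[0,2K]}$. Put
$$I_\nu=\frac2{\sqrt\pi}\int_0^\infty\nu\varphi,\qquad q(\rho)=\frac2{\sqrt\pi\,I_\nu\,\varphi(\rho)}\int_\rho^\infty\nu\varphi .$$
Since $q(0)=1$ and $R=\ln(1+d/\rho)$, the function $h+R$ differs from a constant by at most $C_du$. So the left side of (A.4) has $\Pi$-integral $-G$. By (A.2), its right side is $-A\nu/I_\nu+o(1)\min(\rho,1)$. With (A.5) we obtain
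$$G=\Pi(A\nu)/I_\nu+o(1)(1+G).$$
Taking $K=K_0$ shows that $G$ stays bounded. For general $K$ and large $d$, (A.2) and (A.5) then give
$$0\le1-\Pi(A\nu)\le\Pi(A;\rho>K)\le C/K .$$
Let $d\to\infty$ and then $K\to\infty$. We obtain $G\to1/I$, as required.

## Appendix 2

We show that, for small $a$ and $k=4/a$, the process $V=\frac12\ln(x^2+k^2\sigma^2)$ satisfies $E\Delta V\le-cu$ for every strictly unimodal $f$. Clearly $V-W$ is bounded, and $V$ is slow by the argument used for $W$. After rescaling and reflecting $f$, we may take $\sigma=1$ and $x=z\ge0$. All $O$-constants below are absolute.

Given $|\eta|=y$, the variable $\vartheta$ has density proportional to $e^{-\vartheta}$ on $[\max(-a,\ln y),a]$. Its conditional mean $m(y)$ is nondecreasing, and $Em(|\eta|)=0$. For $y\le e^{-a}$ it equals $m_0=1-a\coth a=-a^2/3+O(a^4)$.

Condition on the two step lengths $y<y'$. The worse of the points $z\pm y'$ loses to both points $z\pm y$. So the shorter step wins for at least two of the four choices of signs. If $y>z$, each long step also loses to the short step of the same sign, and the shorter step wins for at least three choices. Therefore
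$$E\vartheta_+\le-\tfrac14E\big(|m(|\eta_1|)-m(|\eta_2|)|;\ |\eta_1|>z,\ |\eta_2|>z\big)\le-\tfrac12|m_0|\,P(z<|\eta|\le e^{-a}).$$
The second inequality keeps only the cases in which one length lies in $(z,e^{-a}]$ and the other exceeds $e^{-a}$. The density of $|\eta|$ on $[0,e^{-a}]$ is $Ee^{-\vartheta}\ge1$. Hence
$$k^2E\vartheta_+\le-\tfrac83(1-z)^++O(a).\tag{A.6}$$

Next, $\eta_+=\min(\eta_1,\eta_2)$ unless some $\eta_m<-z$. That event has probability at most $(1-z)^++a$, and on it $(z+\eta_+)^2/2\le2e^{2a}$. The minimum has mean $-1/3+O(a)$ and second moment $1/3+O(a)$. Thus
$$E\left(z\eta_++\tfrac12\eta_+^2\right)\le-\tfrac z3+\tfrac16+2(1-z)^++O(a)(1+z).\tag{A.7}$$

With $q=k^2/(z^2+k^2)$,
$$\Delta V=\frac12\ln(1-q+qe^{2\vartheta_+})+\frac12\ln\left(1+\frac{2z\eta_++\eta_+^2}{z^2+k^2e^{2\vartheta_+}}\right).$$
The first term is $q\vartheta_++O(a^2)q(1-q)$, and $(z^2+k^2)a^2q(1-q)\le2az$. Apply $\ln(1+y)\le y$ to the second term. By (A.6) and (A.7),
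$$(z^2+k^2)E\Delta V\le-\tfrac z3+\tfrac16-\tfrac23(1-z)^++O(a)(1+z)\le\left(-\tfrac1{12}+O(a)\right)(1+z).$$
For small $a$ this gives $E\Delta V\le-cu$.

## Appendix 3

We show that, for large $a$ and $\varepsilon=e^{-a/100}$, the process
$$V=\ln(|x|+2\sigma)-2a\,1_{\{z<\varepsilon\}}$$
satisfies $E\Delta V\ge cu$, whichever offspring is selected. The indicator can change only when $z\le2e^a$. So $V$ is slow, and $V-W$ is bounded.

Since $|\xi|\le1$, the first term of $V$ changes by at least
$$\ln\frac{z+s_+}{z+2}=\ln\left(1+\frac{s_+}z\right)-\ln\left(1+\frac2z\right),$$
with the left side used when $z=0$. Also $P(z_+<\varepsilon)\le2\varepsilon$. Both offspring have $\vartheta\ge a/2$ with probability $1/16$, and both have $\vartheta\ge a-1$ with probability $1/(4a^2)$. These facts give the following bounds.

| Range of $z$ | Lower bound for $E\Delta V$ |
|---|---|
| $z<\varepsilon$ | $a-\ln3-4a\varepsilon$ |
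| $\varepsilon\le z\le a^3$ | $(a/2-3\ln a)/16-a/100-\ln3-4a\varepsilon$ |
| $a^3<z\le2e^a$ | $\ln(1+1/(2e))/(4a^2)-2/a^3-4a\varepsilon$ |
| $z>2e^a$ | $\big(e^{a-1}/(8a^2)-2\big)/z$ |

For large $a$, the first three bounds are positive and the last is at least $1/z$. Hence $E\Delta V\ge cu$.
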